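\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand*{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
\large{\scshape The Optimal Projection Dimension for Consensual Aggregation in Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how far high-dimensional features of predictions can be compressed without changing a kernel-based consensual aggregation by more than $\eps$, except with probability $\delta$. For $n$ observations, bandwidth $h$ and kernel $\exp(-t^\alpha/\sigma)$, Has (2022) gave a sufficient projection dimension of order $h^{-2\alpha}\eps^{-2}\log(n/\delta)$. We show that the factor $\log n$ is never needed. If the features have covering dimension $k$ and $nh^k$ is at least of order $1/\delta$, the dependence on $h$ disappears too, and a dimension of order $\eps^{-2}(k+\log(1/\delta))^2\log(1/\delta)$ suffices. Both facts are cases of one explicit bound, which is sharp in all the parameters simultaneously, up to a constant depending only on $\alpha$. The matching lower bound holds for every data-independent linear map, followed by any method of prediction. We also give a bound that is uniform over bandwidths, which allows $h$ to be tuned on the projected data.
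\end{abstract}

\section{Introduction}

A regression problem can usually be treated by many different estimators, and it is rarely clear in advance which one to trust. Aggregation methods avoid this choice by combining them. Stacking, for instance, fits a second model to their predictions \citep{Wolpert,Breiman}. Consensual aggregation averages the responses of the training points at which the estimators predict nearly the same values as at the query point. It was introduced for classification by \citet{Moj}, adapted to regression by \citet{Biau}, and extended to general kernels by \citet{Has23}.

Let $\mathbf r(x)=(r_1(x),\dots,r_M(x))$ collect the predictions of $M$ estimators, called machines. Given observations $(X_1,Y_1),\dots,(X_n,Y_n)$, the kernel-based aggregation is
\begin{equation}\label{eq:full}
g_n(\mathbf r(x))=\frac{\sum_{i=1}^nY_iK_h(\|\mathbf r(x)-\mathbf r(X_i)\|)}{\sum_{i=1}^nK_h(\|\mathbf r(x)-\mathbf r(X_i)\|)},\qquad K_h(t)=e^{-(t/h)^\alpha/\sigma}.
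\end{equation}
For large $M$, \citet{Has22} proposed to project the predictions to $\RR^m$ by a Gaussian matrix before computing \eqref{eq:full}. Write $D$ for the diameter of the features and $L=(D/h)^\alpha/\sigma$. The main theorem of that paper, based on the lemma of \citet{JL}, states that the prediction changes by at most $\eps$ with probability $1-\delta$ when $m$ is of order
\begin{equation}\label{eq:old}
L^2\log(n/\delta)/\eps^2 .
\end{equation}
(It is stated with $D$ replaced by twice a bound on the individual machines. Section~\ref{sec:diam} shows that the diameter must be used.) This bound grows polynomially as $h\to0$. For fixed $M$ it therefore allows no reduction at all in the limit in which \eqref{eq:full} is consistent. It also takes no account of the redundancy of the machines.

Other results on random projections come close to this question. \citet[Theorem 7.2]{Backurs} show that $O(\eta^{-2}\log(1/\eta))$ dimensions preserve an average of Gaussian or exponential kernel values up to an additive error $\eta$. But \eqref{eq:full} is a ratio of such averages. For features spread over a $k$-dimensional cube the denominator is of order $h^k$, so this route requires at least $h^{-2k}$ dimensions. A target dimension linear in the doubling dimension is known to preserve approximate nearest neighbors \citep{IN} and facility location costs \citep{NSIZ,HJKY}. \citet{RB} obtain minimax rates for nearest neighbor classification on a randomly projected manifold. These results do not control the value of \eqref{eq:full}, for which a linear dependence on the dimension turns out to be false. On the side of lower bounds, \citet{JW} and \citet{KMN} determine the dimension needed to preserve one norm, and \citet{Sao} quantifies what any decoder can recover about a distance between projected Gaussian points.

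In this work, we find the optimal projection dimension for \eqref{eq:full}. For features of covering dimension $k$ and a fixed small $\delta$, it is of order
\[
\min\Big\{M,\ \eps^{-2}\big(\min(L,k)+Ln^{-\alpha/k}\big)^2\Big\},
\]
and we determine the dependence on $\delta$ as well. The upper bound makes no assumption of density or smoothness. The choice $k=M$ is always allowed, so \eqref{eq:old} is improved without any additional hypothesis. The lower bound shows that no other data-independent linear map, and no other use of the projected features, does better.

Section~\ref{sec:method} describes the method and analyzes it for a fixed sample. Section~\ref{sec:theory} states the main theorems, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:conclusion} concludes. All proofs are given in Section~\ref{sec:proofs}.

\section{The aggregation method}\label{sec:method}

\subsection{Notation}

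The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are iid in $\RR^d\times\RR$, with $|Y|\le R_0$. The machines are built independently of them and are treated as fixed. We write $Z=\mathbf r(X)$ and $Z_i=\mathbf r(X_i)$ for the features, which are row vectors. The parameters $\alpha,\sigma,h$ are positive, the support of $Z$ has Euclidean diameter at most $D$, and
\[
s_h=\sigma^{1/\alpha}h,\qquad L=(D/s_h)^\alpha .
\]
The letters $c$ and $C$, with or without indices, denote positive constants that depend only on $\alpha$. Those without indices may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $\log_+=\max(\log,0)$.

The redundancy of the machines is measured as follows. For an integer $k\ge1$, a set $S\subset\RR^M$ satisfies condition $\mathrm H(k)$ if
\begin{quote}
for all $z\in\RR^M$ and all $R\ge s\ge s_h$, the intersection of $S$ with the closed ball $B(z,R)$ can be covered by at most $(10R/s)^k$ sets of diameter at most $s$.
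\end{quote}
Nothing is required below the scale of the bandwidth. A ball of radius $R$ in $\RR^k$ can be covered by $(1+2R/t)^k$ balls of radius $t$. Hence every set satisfies $\mathrm H(M)$. Condition $\mathrm H(k)$ holds for the union of two affine subspaces of dimension $k$ (take $t=s/2$), and for the set of points within distance $s_h/4$ of one such subspace (take $t=s/4$). It also holds for every set of doubling dimension at most $k$.

\subsection{Random projection: moments of a kernel value}

Let $G$ be an $M\times m$ matrix with iid $\mathcal N(0,1/m)$ entries, independent of the data. For $v\ne0$, the ratio $\zeta=\|vG\|/\|v\|$ satisfies $m\zeta^2\sim\chi^2(m)$. The projection thus turns a kernel value $e^{-E}$ into $e^{-E\xi}$, where $\xi=\zeta^\alpha$. We control this change in the $L^p$ norm $\|\cdot\|_p$ under the law of $G$. Such bounds can be summed over the sample without a union bound.

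\begin{prop}\label{prop:moments}
Let $1\le p\le m$ and $q=m/p$. Then $\|\xi-1\|_{2p}\le C/\sqrt q$, and
\begin{align}
\|e^{-E\xi}-e^{-E}\|_p&\le CEe^{-E}/\sqrt q&&\text{if }0\le E\le\sqrt q,\label{eq:near}\\
\|e^{-E\xi}-e^{-E}\|_p&\le 2(7^\alpha\gamma/E)^\gamma&&\text{if }E>0\text{ and }0<\gamma\le q/(2\alpha).\label{eq:far}
\end{align}
\end{prop}

\subsection{Aggregation on the projected features}

Put
\[
E_i=(\|Z-Z_i\|/s_h)^\alpha,\quad K_i=e^{-E_i},\quad \tilde K_i=K_h(\|(Z-Z_i)G\|),\quad W=\sum_{i=1}^nK_i .
\]
The \emph{full} and the \emph{projected} aggregations at the query $X$ are
\[
g_n=\frac{\sum_iY_iK_i}{W}\qquad\text{and}\qquad\tilde g_n=\frac{\sum_iY_i\tilde K_i}{\sum_i\tilde K_i}.
\]
Since $W(g_n-\tilde g_n)=\sum_i(K_i-\tilde K_i)(Y_i-\tilde g_n)$, we have, as in \citet{Has22},
\begin{equation}\label{eq:T}
|g_n-\tilde g_n|\le2R_0T_h,\qquad\text{where }T_h=\frac1W\sum_{i=1}^n|\tilde K_i-K_i| .
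\end{equation}

The size of $T_h$ is governed by the growth of the number of neighbors $N(t)=\#\{i:E_i\le t\}$. We call $\Lambda\ge1$ \emph{admissible} if
\begin{equation}\label{eq:adm}
N(2^j\Lambda)\le e^{j\Lambda}N(\Lambda)\qquad\text{for all integers }j\ge1,
\end{equation}
and we call $\Lambda\in(0,1)$ admissible if $\max_iE_i\le\Lambda$. In both cases $N(\Lambda)\ge1$. The number $L$ is almost surely admissible, and so is $\max(1,\log n,\min_iE_i)$.

\begin{prop}\label{prop:fixed}
Fix the query and the sample, and let $\Lambda$ be admissible. Then, for $0<t\le\min(1,\Lambda)$,
\[
\PP_G(T_h>t)\le\exp\big(1-cmt^2/\Lambda^2\big).
\]
\end{prop}

Admissibility can be checked on the data. For a random query, the next proposition shows that values much smaller than $L$ are usually admissible. Let $C_0=\max\{10^\alpha,2\log(40\cdot2^{1/\alpha})\}$.

\begin{prop}\label{prop:random}
Let $S$ be a Borel subset of the support of $Z$ that satisfies $\mathrm H(k)$, and let $\Lambda\ge C_0k$. Then
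\begin{equation}\label{eq:growth}
\PP\big(Z\in S,\ N(\Lambda)\ge1,\ \Lambda\text{ is not admissible}\big)\le e^{-\Lambda/2}.
\end{equation}
If moreover $\Lambda\le L$, then
\begin{equation}\label{eq:isolated}
\PP\big(Z\in S,\ N(\Lambda)=0\big)\le n^{-1}(10^\alpha L/\Lambda)^{k/\alpha}.
\end{equation}
\end{prop}

\section{Theoretical performance}\label{sec:theory}

For $\delta\in(0,1)$, let $\ell=\log(e/\delta)$ and
\begin{equation}\label{eq:Phi}
\Phi=\min(L,k+\ell)^2\,\ell\;+\;\frac{L^2\min\big(\ell,\ k+\log_+\frac1{n\delta}\big)}{\max(1,n\delta)^{2\alpha/k}} .
\end{equation}
The first term accounts for queries whose weight comes mostly from numerous distant points. The second accounts for queries with no training point nearby.

\begin{theorem}\label{thm:upper}
Let $S$ be a Borel subset of the support of $Z$ that satisfies $\mathrm H(k)$. Let $n\ge1$, $\delta\in(0,1)$ and $0<\eps\le\min(1,L)$. If $m\ge C\Phi/\eps^2$, then
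\[
\PP\big(|g_n-\tilde g_n|>R_0\eps\big)\le\delta+\PP(Z\notin S).
\]
\end{theorem}

The probability is over the query, the sample and $G$. The last term vanishes when $S$ is the whole support. If $L<\eps\le1$, one can enlarge $D$ until $L=\eps$. Two cases deserve mention.
\begin{itemize}
\item We always have $\Phi\le2L^2\ell$. Taking $k=M$ shows that, for every distribution,
\[
m\ge CL^2\log(e/\delta)/\eps^2
\]
is sufficient. This removes $n$ from \eqref{eq:old}.
\item If $n\delta\ge(D/s_h)^k$, the second term of \eqref{eq:Phi} is at most $\ell$. Then
\begin{equation}\label{eq:free}
m\ge C\big(k+\log(e/\delta)\big)^2\log(e/\delta)/\eps^2
\end{equation}
is sufficient, and this bound involves none of $n$, $h$, $D$ and $M$.
\end{itemize}

We now show that no part of \eqref{eq:Phi} can be improved. Let $\mathcal P$ be the class of all models, each consisting of a law of $(X,Y)$ and $M$ machines, in which $|Y|\le R_0$ and the support of $Z$ has diameter at most $D$ and satisfies $\mathrm H(k)$. A \emph{linear scheme of dimension $m$} consists of a random $M\times m$ matrix $A$, independent of the data, and a measurable predictor
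\[
\hat g=\psi\big(A,\ ZA,\ (Z_iA,Y_i)_{i\le n}\big).
\]
The law of $A$ and the function $\psi$ may depend on all the parameters, but not on the model in $\mathcal P$.

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. Let $n\ge2$, $1\le k\le M/2$, $0<\delta\le c$ and $0<\eps\le c\min(1,L)$. If a linear scheme of dimension $m$ satisfies $\PP(|g_n-\hat g|>R_0\eps)\le\delta$ for every model in $\mathcal P$, then
\[
m\ge c\min\big(M,\ \Phi/\eps^2\big).
\]
\end{theorem}

The identity map has dimension $M$ and makes no error. In the range of Theorem~\ref{thm:lower}, the smallest dimension of a successful linear scheme is therefore
\[
m^*\asymp\min\big(M,\ \Phi/\eps^2\big).
\]
In particular, both the square of $k$ and the cube of $\log(1/\delta)$ in \eqref{eq:free} are necessary.

In practice the bandwidth is chosen after the projection, so it depends on $G$ and on the sample. The last theorem covers this situation at the price of logarithmic terms. Here $h$ is the smallest bandwidth allowed, and $g_{n,h'}$ and $\tilde g_{n,h'}$ are the two aggregations with bandwidth $h'$.

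\begin{theorem}\label{thm:uniform}
Let $S$ be as in Theorem~\ref{thm:upper}, let $L\ge1$ and $\eps,\delta\in(0,1)$, and put
\[
\ell'=\ell+\log\log(eL),\qquad\lambda'=\min\big\{L,\ k+\ell'+L(n\delta)^{-\alpha/k}\big\}.
\]
If $m\ge C\lambda'^2(\ell'+\log\lambda')/\eps^2$, then
\[
\PP\Big(\sup_{h'\ge h}|g_{n,h'}-\tilde g_{n,h'}|>R_0\eps\Big)\le\delta+\PP(Z\notin S).
\]
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Redundant machines}

For a fixed small $\delta$ and large $M$, the optimal dimension has three regimes, shown below with constants depending on $\alpha$ and $\delta$. The bound \eqref{eq:old} gives $L^2\eps^{-2}\log n$ in all three.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\hline
Bandwidth&Range&Order of $m^*$\\\hline
Large&$L\le k$&$L^2/\eps^2$\\
Intermediate&$k\le L\le kn^{\alpha/k}$&$k^2/\eps^2$\\
Small&$L\ge kn^{\alpha/k}$&$L^2n^{-2\alpha/k}/\eps^2$\\\hline
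\end{tabular}
\end{center}
For instance, take the Gaussian kernel and a bandwidth of order $n^{-1/(k+2)}$, the usual choice for Lipschitz regression in dimension $k$. Then \eqref{eq:old} grows like $n^{4/(k+2)}\log n$, whereas \eqref{eq:free} applies for all large $n$ and stays constant.

Strong correlation between the machines is enough for Theorem~\ref{thm:upper} to apply with a small $k$. Let $\nu_1\ge\dots\ge\nu_M$ be the eigenvalues of the covariance matrix of $Z$. Let $S$ be the part of the support within distance $s_h/4$ of the principal affine subspace of dimension $k$. Then $S$ satisfies $\mathrm H(k)$, and Markov's inequality gives $\PP(Z\notin S)\le16s_h^{-2}\sum_{j>k}\nu_j$.

\subsection{Bounded machines}\label{sec:diam}

Theorem 1 of \citet{Has22} assumes $|r_j|\le R_0$ for each $j$, and its proof bounds the distance between two feature vectors by $2R_0$. That assumption only gives $D=2R_0\sqrt M$, and the difference matters.

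To see this, let $M$ be even and let $v_+,v_-\in\{-1,1\}^M$ be orthogonal. Take $n=2$, and let $(Z,Y)$ be uniform on the three points $(0,0)$, $(R_0v_+,R_0)$ and $(R_0v_-,-R_0)$. With probability $2/27$, the query is the first point and the sample consists of the other two. On this event $g_n=0$, while
\[
\tilde g_n=R_0\tanh\Big(\tfrac12(R_0\sqrt M/s_h)^\alpha(\xi_--\xi_+)\Big),
\]
where $\xi_+$ and $\xi_-$ are independent copies of $\xi$. For fixed $m$, $|\tilde g_n|\to R_0$ in probability on this event as $M\to\infty$. Hence, under the coordinatewise assumption alone, no dimension independent of $M$ works for $\eps=1/2$ and $\delta<2/27$. This is why we state \eqref{eq:old} in terms of $D$. The value $D=2R_0$ is valid once the features are divided by $\sqrt M$.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a constant factor, the dimension to which the features of a consensual aggregation can be reduced by a data-independent linear map. The Gaussian projection attains it. Over a wide range of bandwidths, it depends only on the accuracy, the confidence level and the covering dimension of the predictions. We have not optimized the constants, and we do not claim that the extra logarithms of Theorem~\ref{thm:uniform} are necessary. The lower bound does not cover projections fitted to the data, such as principal components.

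\section{Proofs}\label{sec:proofs}

By rescaling the features and the responses, we assume throughout that $s_h=1$ and $R_0=1$. Thus $E_i=\|Z-Z_i\|^\alpha$ and $L=D^\alpha$.

\subsection{Proof of Proposition~\ref{prop:moments}}

The Chernoff bound for $\chi^2(m)$ states that $(t^2e^{1-t^2})^{m/2}$ bounds $\PP(\zeta\ge t)$ for $t\ge1$, and bounds $\PP(\zeta\le t)$ for $0<t\le1$. Since $\log(1+x)\le x$, it follows that for all $t>0$,
\begin{equation}\label{eq:chernoff}
\PP\big(\pm(\zeta-1)\ge t\big)\le e^{-mt^2/2},\qquad\PP(\zeta\le t)\le(\sqrt e\,t)^m .
\end{equation}
Let $\bar\alpha=\max(1,\alpha)$. We have
\[
|\xi-1|\le C\big(|\zeta-1|+|\zeta-1|^{\bar\alpha}\big),\qquad(1-\xi)_+\le\bar\alpha(1-\zeta)_+ .
\]
The first bound in \eqref{eq:chernoff} gives $\|\zeta-1\|_b\le C\sqrt{b/m}$ for all $b\ge1$. As $q\ge1$, this yields $\|\xi-1\|_{2p}\le C/\sqrt q$.

The same bound gives, for $b\ge0$,
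\[
\EE e^{b(1-\zeta)_+}\le1+\int_0^\infty be^{bt-mt^2/2}dt\le1+b\sqrt{2\pi/m}\,e^{b^2/(2m)}\le4e^{b^2/m}.
\]
Taking $b=2p\bar\alpha E$ with $E\le\sqrt q$, we get $\|e^{E(1-\xi)_+}\|_{2p}\le2e^{2\bar\alpha^2}$. By the mean value theorem,
\[
|e^{-E\xi}-e^{-E}|\le Ee^{-E}\,|\xi-1|\,e^{E(1-\xi)_+},
\]
and \eqref{eq:near} follows from the Cauchy--Schwarz inequality.

The second bound in \eqref{eq:chernoff} gives
\[
\EE\zeta^{-m/2}\le\int_0^\infty\min(1,e^{m/2}t^{-2})\,dt=2e^{m/4}\le7^{m/2}.
\]
If $\gamma\le q/(2\alpha)$, then $\alpha\gamma p\le m/2$, so $\|\xi^{-\gamma}\|_p\le7^{\alpha\gamma}$ by Jensen's inequality. Applying $e^{-x}\le(\gamma/x)^\gamma$ at $x=E\xi$ and at $x=E$ proves \eqref{eq:far}.\QED

\subsection{Proof of Proposition~\ref{prop:fixed}}

Suppose first that $\Lambda\ge1$. Following an idea of \citet{IN}, we group the distant points into shells, whose sizes are offset by a small-ball estimate, here \eqref{eq:far}. For $j\ge0$, let $I_j=\{i:2^j\Lambda<E_i\le2^{j+1}\Lambda\}$. Since $W\ge e^{-\Lambda}N(\Lambda)$, condition \eqref{eq:adm} gives
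\begin{equation}\label{eq:shell}
|I_j|/W\le e^{(j+2)\Lambda}.
\end{equation}
As $j+2\le2^j$ for $j\ge2$ and $\Lambda\ge1$, we obtain
\begin{equation}\label{eq:energy}
\frac1W\sum_iE_iK_i\le4\Lambda+\sum_{j\ge2}2^{j+1}\Lambda\,e^{j+2-2^j}\le13\Lambda .
\end{equation}

Let $\kappa=e^2(4\cdot7^\alpha)^4$ and $C_1=\max(4\kappa,8\alpha)^{1/2}$. Take $p\ge1$ such that $q=m/p$ satisfies $\sqrt q\ge C_1\Lambda$, and apply Minkowski's inequality to the sum defining $T_h$. By \eqref{eq:near} and \eqref{eq:energy}, the indices with $E_i\le\sqrt q$ contribute at most $C\Lambda/\sqrt q$ to $\|T_h\|_p$.

Every other index lies in a shell with $2^{j+1}>\sqrt q/\Lambda$, and for such a shell $\kappa4^{-j}\le1$. We use \eqref{eq:far} with $\gamma=4\Lambda$, which is allowed because $q\ge8\alpha\Lambda$. By \eqref{eq:shell}, the shell contributes at most
\[
2e^{(j+2)\Lambda}(4\cdot7^\alpha2^{-j})^{4\Lambda}\le2(\kappa4^{-j})^\Lambda\le2\kappa4^{-j}.
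\]
The sum over these shells is at most $C\Lambda^2/q\le C\Lambda/\sqrt q$. Hence, for some $C_2\ge C_1$,
\begin{equation}\label{eq:Tp}
\|T_h\|_p\le C_2\Lambda\sqrt{p/m}.
\end{equation}
If $\Lambda<1$, then all $E_i\le\Lambda$, and \eqref{eq:near} alone gives \eqref{eq:Tp} for every $1\le p\le m$, after enlarging $C_2$ if necessary.

Finally, let $p=mt^2/(eC_2\Lambda)^2$. Since $t\le\min(1,\Lambda)$, we have $\sqrt{m/p}\ge\max(1,C_1\Lambda)$. If $p\ge1$, then \eqref{eq:Tp} and Markov's inequality give $\PP_G(T_h>t)\le e^{-p}$. If $p<1$, the bound $e^{1-p}$ is trivial.\QED

\subsection{Proof of Proposition~\ref{prop:random}}

We apply, at every scale, a finite-sample form of the covering argument used to prove the universal consistency of kernel estimates (\citealp{DW}; \citealp[Chapter 5]{GKKW}). Put $Z_0=Z$ and $s=\Lambda^{1/\alpha}\ge1$. For $0\le i\le n$, let
\[
n_i(R)=\#\{l\in\{0,\dots,n\}\setminus\{i\}:\ \|Z_l-Z_i\|\le R\}.
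\]
For $R\ge s$, exchanging the order of summation gives
\[
\sum_{i:Z_i\in S}\frac{n_i(R)}{1+n_i(s)}\le\sum_{l=0}^n\ \sum_{i:Z_i\in S\cap B(Z_l,R)}\frac1{1+n_i(s)}\le(n+1)(10R/s)^k .
\]
The last step uses $\mathrm H(k)$: the points lying in one set of diameter at most $s$ contribute at most $1$ to the inner sum. We take $R=2^{j/\alpha}s$ and use the exchangeability of $Z_0,\dots,Z_n$ to get
\[
\EE\Big[\mathbf 1_{\{Z\in S\}}\frac{N(2^j\Lambda)}{1+N(\Lambda)}\Big]\le10^k2^{jk/\alpha}.
\]
If $N(\Lambda)\ge1$ and \eqref{eq:adm} fails at $j$, this ratio exceeds $e^{j\Lambda}/2$. By Markov's inequality and the definition of $C_0$, the probability in \eqref{eq:growth} is at most
\[
\sum_{j\ge1}2\cdot10^k2^{jk/\alpha}e^{-j\Lambda}\le\sum_{j\ge1}2^{-j}(40\cdot2^{1/\alpha})^{jk}e^{-j\Lambda}\le e^{-\Lambda/2}.
\]

If $\Lambda\le L$, then $s\le D$, and $S$ is covered by at most $(10D/s)^k$ sets of diameter at most $s$. Each of them contains $Z_i$ for at most one index $i$ with $n_i(s)=0$. Exchangeability now gives \eqref{eq:isolated}.\QED

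\subsection{Proof of Theorem~\ref{thm:upper}}

For $0<u\le1$, define
\[
\lambda(u)=\min\big\{L,\ k+\log(1/u)+L(nu)^{-\alpha/k}\big\}.
\]
This function is nonincreasing and at least $\min(1,L)$. Moreover,
\begin{equation}\label{eq:slow}
\lambda(u/b)\le\max(1+\log b,\ b^\alpha)\,\lambda(u)\qquad\text{for }b\ge1,
\end{equation}
and
\begin{equation}\label{eq:split}
\lambda(u)\asymp\min\{L,k+\log(1/u)\}+\tau(u),\qquad\tau(u)=L\max(1,nu)^{-\alpha/k}.
\end{equation}
The upper and lower bounds both use the following form of $\Phi$.

\begin{lemma}\label{lem:Phi}
$\displaystyle\Phi\asymp\max_{\delta\le u\le1}\lambda(u)^2\log(eu/\delta)$.
\end{lemma}

\noindent\emph{Proof.} Put $x=\log(eu/\delta)\in[1,\ell]$, so that $\log(1/u)=\ell-x$. We treat the two terms of \eqref{eq:split} separately. The maximum of $x\min(L,k+\ell-x)^2$ is at most $\ell\min(L,k+\ell)^2$. The choice $x=(\ell+1)/2$ gives at least one eighth of this value.

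For the second term, let $x_0=\log_+(1/(n\delta))$. Then
\[
x\,\tau(u)^2=\tau(\delta)^2\,x\,e^{-2\alpha(x-1-x_0)_+/k}.
\]
The factor multiplying $\tau(\delta)^2$ is at most $\min\{\ell,1+x_0+k/(2\alpha)\}$. At $x=\min(\ell,k+x_0)$, it is at least $e^{-2\alpha}\min(\ell,k+x_0)$.\QED

\medskip
Now let $\Lambda(u)=\min\{L,\ C_0[k+\log(1/u)+L(nu)^{-\alpha/k}]\}$. We have
\begin{equation}\label{eq:bad}
\PP\big(Z\in S,\ \Lambda(u)\text{ is not admissible}\big)\le2u .
\end{equation}
Indeed, this probability is zero if $\Lambda(u)=L$. Otherwise \eqref{eq:growth} and \eqref{eq:isolated} apply, and each contributes at most $u$.

Put $u_j=\delta e^j$ and $J=\lfloor\log(1/\delta)\rfloor$, and let $\Lambda_j=\Lambda(u_j/8)$ for $0\le j\le J$. Then $\Lambda_j\ge\min(1,L)\ge\eps$. By \eqref{eq:slow} and Lemma~\ref{lem:Phi},
\[
(j+1)\Lambda_j^2\le C\lambda(u_j)^2\log(eu_j/\delta)\le C\Phi .
\]
Let $F_j$ be the event that $Z\in S$ and that $j$ is the largest index in $\{0,\dots,J\}$ for which $\Lambda_j$ is admissible. By \eqref{eq:bad} for $\Lambda_0$, these events cover $\{Z\in S\}$ up to probability $\delta/4$. Also $\PP(F_j)\le u_{j+1}$. This follows from \eqref{eq:bad} if $j<J$, and from $u_{J+1}\ge1$ if $j=J$.

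The events $F_j$ depend only on the data. Given data in $F_j$, Proposition~\ref{prop:fixed} yields $\PP_G(T_h>\eps/2)\le e^{1-4(j+1)}$, provided that the constant in the theorem is large enough. By \eqref{eq:T},
\[
\PP\big(Z\in S,\ |g_n-\tilde g_n|>\eps\big)\le\frac\delta4+\sum_{j\ge0}\delta e^{j+1}e^{1-4(j+1)}\le\delta .
\]
\QED

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct models in which $g_n$ reveals the length of one hidden vector, and then show that a linear scheme of small dimension cannot measure this length. As in \citet{KMN}, the direction of the hidden vector is uniformly random.

Fix a subspace $V\subset\RR^M$ of dimension $k$. A \emph{configuration} consists of a number $\rho>0$ and a finitely supported law of $(U,Y)\in V\times\{0,1\}$ such that $\|U\|^2+2\rho^2Y\le D^2/4$. Given a unit vector $f\in V^\perp$ and a height $t\in[\rho,\sqrt2\rho]$, set
\begin{equation}\label{eq:lift}
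Z=U+tYf .
\end{equation}
To realize this as a model, let $X$ enumerate the atoms of $(U,Y)$ and let the machines be the coordinates of \eqref{eq:lift}. The support of $Z$ lies in $B(0,D/2)$ and in two translates of $V$, so the model belongs to $\mathcal P$.

Let $c_0=10^{-6}$. We call the data \emph{balanced} if, at height $t=\rho$,
\begin{itemize}
\item the query has $Y=0$;
\item the training points with $Y_i=0$ have total weight at least $c_0W$;
\item the training points with $Y_i=1$ and $\|Z_i-Z\|\le\sqrt3\rho$ have total weight at least $c_0W$.
\end{itemize}
This event depends on $(U,Y)$ and the $(U_i,Y_i)$, but not on $f$.

\begin{lemma}\label{lem:config}
For every $n\ge2$ and $u\in(0,1]$, there is a configuration with $\rho^\alpha\ge c\lambda(u)$ whose data are balanced with probability at least $c_0u$.
\end{lemma}

\noindent\emph{Proof.} Let $H=\min\{k+\log(1/u),\log n\}$. We give two constructions and then choose between them.

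\medskip
\noindent\emph{First construction: light points around two heavy ones.}
Put $a_0=(\sqrt2\rho)^\alpha$ and $a_1=(\sqrt3\rho)^\alpha$, and choose $\rho$ so that
\[
a_1=\min(4^{-\alpha}L,\ H/32).
\]
With probability $u/2$, let $Y=0$ and let $U$ be a uniform vertex of the cube $\{\pm\rho\sqrt{2/k}\}^k\subset V$. With probability $p_b$, for $b\in\{0,1\}$, let $(U,Y)=(0,b)$. Here $p_0$ and $p_1$ are determined by
\[
p_0+p_1=1-u/2,\qquad np_0e^{-a_0}=np_1e^{-a_1}=:w .
\]
This is a configuration because $\sqrt3\rho\le D/4$. We have $p_1\ge1/4$ and $np_1\ge np_0\ge ne^{-a_1}/4\ge1/4$.

Condition on the query being a given vertex. Each copy of $(0,b)$ in the sample then has weight $e^{-a_b}$. Split the sample into two blocks of size at least $n/3$, indexed by $b$. The number of copies of $(0,b)$ in block $b$ is binomial with mean $\mu_b\ge np_b/3\ge1/12$. By the Paley--Zygmund inequality, it is at least $\mu_b/2$ with probability at least $\mu_b/(4+4\mu_b)\ge1/52$. The blocks are independent. So, with probability at least $52^{-2}$, both atoms $(0,b)$ receive total weight at least $w/6$.

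A uniform vertex is at distance less than $\sqrt3\rho$ from the query exactly when an average of $k$ independent signs exceeds $1/4$. By Hoeffding's inequality, this has probability at most $e^{-k/32}$. Since $ue^{-k/32}\le e^{-a_1}$, the conditional expectation of $W$ is at most
\[
2w+\frac{nu}2\big(e^{-a_1}+e^{-k/32}\big)\le2w+ne^{-a_1}\le6w .
\]
Thus $W\le12\cdot52^2w$ except with probability $52^{-2}/2$. As $72\cdot52^2\le1/c_0$, the data are balanced with probability at least $u/(4\cdot52^2)\ge c_0u$.

\medskip
\noindent\emph{Second construction: isolated triples.}
Let $Q=\lceil nu\rceil$, $\rho=DQ^{-1/k}/32$ and $a=\rho^\alpha$. Then $a\ge64^{-\alpha}\tau(u)$. We use this construction only when
\begin{equation}\label{eq:case}
\alpha a\ge3H .
\end{equation}
By comparison of volumes, there are points $y_1,\dots,y_Q\in V$ of norm at most $D/8$ with mutual distances at least $4\rho$. Fix a unit vector $v\in V$ and a point $y_0\in V$ of norm $D/2$. For $1\le j\le Q$, give mass $1/(4n)$ to each atom of the triple
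\[
(y_j,0),\qquad(y_j+\rho v,0),\qquad(y_j,1),
\]
and give the remaining mass to $(y_0,0)$. This is a configuration, since $Q\le n$ and $\rho\le D/32$.

Let $F_j$ be the event that the query is $(y_j,0)$, and that the sample contains no copy of this atom and exactly one copy of each other atom of its triple. These events are disjoint, and
\[
\PP(F_j)=\frac1{4n}\cdot\frac{n(n-1)}{16n^2}\Big(1-\frac3{4n}\Big)^{n-2}\ge\frac1{512n}.
\]
On $F_j$, the two training points of the triple are at distance $\rho$ from the query, and each has weight $e^{-a}$. Let $W'$ be the total weight of the other $n-2$ points. We claim that $\EE[W'\mid F_j]\le e^{-a}$.

Since $x^\alpha\ge1+\alpha\log x$, a point at distance at least $x\rho$ has weight at most $e^{-a}x^{-\alpha a}$. The other points are all at distance at least $3\rho$. If $H=\log n$, then \eqref{eq:case} gives $W'\le n3^{-\alpha a}e^{-a}\le e^{-a}$.

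Suppose instead that $H=k+\log(1/u)$. Given $F_j$, each other triple contains on average $3(n-2)/(4n-3)\le1$ training points. For an integer $i\ge1$, comparison of volumes shows that at most $(2i+3)^k\le(5i)^k$ indices $l\ge1$ satisfy $4i\rho\le\|y_l-y_j\|<4(i+1)\rho$. Their triples are at distance at least $3i\rho$ from the query. The atom $(y_0,0)$ is at distance at least $3D/8=12Q^{1/k}\rho$ and has at most $n\le Q/u$ copies. By \eqref{eq:case},
\[
e^a\,\EE[W'\mid F_j]\le\sum_{i\ge1}(5i)^k(3i)^{-3k}+\frac Qu(12Q^{1/k})^{-3H}\le\sum_{i\ge1}\frac5{27i^2}+12^{-3}\le1 .
\]
This proves the claim. Given $F_j$, Markov's inequality now shows that $W\le4e^{-a}$ with probability at least $1/2$. The data are therefore balanced with probability at least $Q/(1024n)\ge c_0u$.

\medskip
\noindent\emph{Choice of the construction.}
We have $\lambda(u)\le C(\min(L,H)+\tau(u))$. If $H=k+\log(1/u)$, this is \eqref{eq:split}. Otherwise $nu\le e^k$, and so $\tau(u)\ge e^{-\alpha}L$. When \eqref{eq:case} holds, the second construction has $\rho^\alpha\ge c(H+\tau(u))\ge c\lambda(u)$. When it fails, $\tau(u)\le C\min(L,H)$, and the first construction has $\rho^\alpha\ge c\min(L,H)\ge c\lambda(u)$.\QED

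\begin{lemma}\label{lem:KL}
Let $f$ be uniform on the unit sphere of a Euclidean space of dimension $M'\ge2m+6$. Let $\Pi$ be an orthogonal projection of rank $m$, and let $0<\theta\le1/2$. The laws $P_0$ of $\Pi f$ and $P_1$ of $\Pi f/\sqrt{1-\theta}$ have Kullback--Leibler divergence $\mathrm{KL}(P_0\|P_1)\le m\theta^2$.
\end{lemma}

\noindent\emph{Proof.} Let $a=m/2$ and $b=(M'-m)/2$, so that $b-2\ge a+1$. The density of $\Pi f$ on the unit ball is proportional to $(1-\|x\|^2)^{b-1}$, and $\|\Pi f\|^2$ has the $\mathrm{Beta}(a,b)$ law. Hence $\Gamma=\|\Pi f\|^2/(1-\|\Pi f\|^2)$ satisfies
\[
\EE\Gamma=\frac a{b-1},\qquad\EE\Gamma^2=\frac{a(a+1)}{(b-1)(b-2)} .
\]
Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $-\log(1-\theta)\le\theta+\theta^2$, we get
\begin{align*}
\mathrm{KL}(P_0\|P_1)&=-a\log(1-\theta)-(b-1)\EE\log(1+\theta\Gamma)\\
&\le a\theta^2+\frac{a(a+1)\theta^2}{2(b-2)}\le m\theta^2 .
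\end{align*}
\QED

\medskip
We now prove the theorem. We may assume that $m\le M/16$. Then $\dim V^\perp\ge M/2\ge2m+6$. Fix $u\in(0,1]$, take the configuration of Lemma~\ref{lem:config}, and put
\[
x=\frac{6\eps}{c_0^2},\qquad\theta=\frac{8x}{\alpha\rho^\alpha},\qquad t_0=\rho,\qquad t_1=\frac\rho{\sqrt{1-\theta}} .
\]
Since $\rho^\alpha\ge c\min(1,L)$, we have $x\le1$ and $\theta\le1/2$ when the constant in the theorem is small enough. Let $g^{(0)}$ and $g^{(1)}$ be the values of $g_n$ at heights $t_0$ and $t_1$. They do not depend on $f$.

Suppose that the data are balanced, and raise the height from $t_0$ to $t_1$. The total weight $W_0$ of the points with $Y_i=0$ is unchanged, and no weight increases. Consider a point with $Y_i=1$ whose distance from the query was at most $\sqrt3\rho$. Its squared distance is multiplied by at least $1+\theta/3$, so $E_i$ increases by at least
\[
\rho^\alpha\frac\alpha2\log(1+\theta/3)\ge\frac{\alpha\theta\rho^\alpha}8=x .
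\]
Thus $W$ loses at least a fraction $c_0(1-e^{-x})\ge c_0x/2$ of its value. Since $1-g_n=W_0/W$, and this ratio is at least $c_0$ at height $t_0$, we obtain
\begin{equation}\label{eq:gap}
g^{(0)}-g^{(1)}\ge c_0^2x/2=3\eps .
\end{equation}

Now draw $f$ uniformly from the unit sphere of $V^\perp$, independently of everything else. The guarantee of the scheme holds for each $f$ and both heights, so it also holds on average over $f$. Condition on $A$ and on balanced values of $(U,Y)$ and the $(U_i,Y_i)$. Let $\Pi$ project onto an $m$-dimensional subspace of $V^\perp$ that contains the $V^\perp$-components of the columns of $A$. Then $fA=(\Pi f)A$. Hence $\hat g$ is a function of $t\,\Pi f$, and it is the same function for $t=t_0$ and $t=t_1$.

The Bretagnolle--Huber inequality \citep[Lemma 2.6]{Tsy} states that, for any two laws and any event $F$,
\[
P_0(F)+P_1(F^c)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_1)}.
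\]
Take $F=\{|\hat g-g^{(0)}|>\eps\}$. By \eqref{eq:gap}, $|\hat g-g^{(1)}|>\eps$ on $F^c$. By Lemma~\ref{lem:KL}, the conditional failure probabilities at the two heights therefore sum to at least $e^{-m\theta^2}/2$. Removing the conditioning gives $2\delta\ge c_0ue^{-m\theta^2}/2$. Since $\theta\le C\eps/\lambda(u)$, we conclude that
\[
m\eps^2\ge c\lambda(u)^2\log_+\frac{c_0u}{4\delta}\qquad\text{for every }u\in(0,1].
\]

Let $b=(4e/c_0)^2$. We may assume that $b\delta\le1$. For $b\delta\le u\le1$, the last logarithm is at least $\frac12\log(eu/\delta)$. For $\delta\le u\le b\delta$, \eqref{eq:slow} shows that $\lambda(u)^2\log(eu/\delta)$ is at most $C$ times its value at $b\delta$. Lemma~\ref{lem:Phi} now gives $m\eps^2\ge c\Phi$.\QED

\subsection{Proof of Theorem~\ref{thm:uniform}}

Let
\[
\Lambda=\min\big\{L,\ 4^{1+\alpha}C_0[k+\ell'+L(n\delta)^{-\alpha/k}]\big\},
\]
so that $1\le\Lambda\le C\lambda'$. Consider the bandwidths $h_j=h(1+1/\Lambda)^{j/\alpha}$ for $0\le j\le J=\lceil2\Lambda\log L\rceil$. We have $J+1\le2\Lambda\log(eL)$ and $(h_J/h)^\alpha\ge L$.

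If $\Lambda=L$, then $\Lambda$ is almost surely admissible at every $h_j$. Suppose that $\Lambda<L$. By \eqref{eq:isolated}, the event that $Z\in S$ and $N(\Lambda)=0$ at bandwidth $h$ has probability at most $\delta/4$. If $N(\Lambda)\ge1$ at $h$, the same holds at all larger bandwidths. Condition $\mathrm H(k)$ also remains true at larger bandwidths, so \eqref{eq:growth} applies at each $h_j$. As $\Lambda/4\ge\ell'+1$, these events have total probability at most
\[
2\Lambda\log(eL)e^{-\Lambda/2}\le3\log(eL)e^{-\Lambda/4}\le3\delta/e^2\le\delta/2 .
\]
In both cases, outside an event of probability $3\delta/4+\PP(Z\notin S)$, the number $\Lambda$ is admissible at every $h_j$. Fix such data.

Let $h'\in[h_{j-1},h_j]$. The full and projected weights at $h'$ are the $\beta$th powers of those at $h_j$, for some $\beta\in[1,1+1/\Lambda]$. The map $x\mapsto x^\beta$ is $2$-Lipschitz on $[0,1]$. With $K_i$, $E_i$ and $W$ computed at $h_j$, Jensen's inequality and \eqref{eq:energy} give
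\[
\sum_iK_i^\beta=\sum_iK_ie^{-(\beta-1)E_i}\ge e^{-13}W .
\]
Hence $T_{h'}\le2e^{13}T_{h_j}$. By Proposition~\ref{prop:fixed} and the condition on $m$,
\[
\PP_G\Big(\sup_{h\le h'\le h_J}T_{h'}>\eps/2\Big)\le(J+1)\exp(1-cm\eps^2/\Lambda^2)\le\delta/8 .
\]

For $h'\ge h_J$, all the exponents $E_i$ are at most $1$. Let $\xi_i=(\|(Z-Z_i)G\|/\|Z-Z_i\|)^\alpha$, with $\xi_i=1$ if $Z_i=Z$. Then
\[
\sup_{h'\ge h_J}T_{h'}\le\frac en\sum_{i=1}^n|\xi_i-1| .
\]
By Proposition~\ref{prop:moments}, the right-hand side has $L^p$ norm at most $C\sqrt{p/m}$ for $1\le p\le m$. Markov's inequality with $p=\log(8/\delta)$ shows that it exceeds $\eps/2$ with probability at most $\delta/8$. Adding the failure probabilities and using \eqref{eq:T} completes the proof.\QED

\end{document}
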